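# On likelihood asymptotics for derivative tracking in the Gaussian mixed-effects model with system noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-effects model with integrated Ornstein–Uhlenbeck system noise was designed to decide whether individual slopes persist over time. The absence of such derivative tracking is a Brownian limit, which the existing asymptotic theory excludes. We develop the likelihood theory up to and including this limit, for general unbalanced designs with $N$ individuals. The shortest gap between visits of each individual determines both the detection boundary and the minimax rate, which ranges from $N^{-1/2}$ to $1/\log N$. Maximum likelihood attains both and yields confidence sets whose asymptotic coverage is uniformly exact. For random visit times, local asymptotic normality fails at the Brownian model: the rate is $N^{-1/3}$, the likelihood ratio has a non-standard parameter-free limit, and the estimator returns the true Brownian model with probability only $N^{-1/8+o(1)}$.

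## 1. Introduction

### 1.1. Setup and objective

We study the integrated Ornstein–Uhlenbeck (IOU) model of Taylor, Cumberland and Sy [17] with random intercept and slope:
$$
Y_{ij}=X_{ij}^\top\beta+b_{i1}+b_{i2}t_{ij}+W_i(t_{ij})+\epsilon_{ij},\qquad i\le N,\ j\le n_i. \tag{1.1}
$$
Its components are the following.

- The covariates $X_{ij}\in\mathbb R^{p_\beta}$ and the visit times $0=t_{i0}\le t_{i1}\le\dots\le t_{in_i}\le T$ are non-random and may depend on $N$. The horizon $T$ is fixed.
- The random effects $b_i$ are $N_2(0,G)$, and the measurement errors $\epsilon_{ij}$ are $N(0,\sigma^2)$.
- The system noise is $W_i(t)=\int_0^t\zeta_i(s)ds$, where $\zeta_i$ is the stationary solution of $d\zeta_i=-\alpha\zeta_i\,dt+\tau\,dw_i$ for a Wiener process $w_i$.
- All the $b_i$, $W_i$ and $\epsilon_{ij}$ are independent.

Put $h=1/\alpha$, the time over which a slope persists, and $\omega=\tau^2/\alpha^2$. With $f_x(h)=he^{-x/h}$ and $f_x(0)=0$,
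$$
\operatorname{cov}[W_i(s),W_i(t)]=\omega\min(s,t)+\frac\omega2\big\{f_s(h)+f_t(h)-f_{|s-t|}(h)-h\big\}. \tag{1.2}
$$
At $h=0$, that is $\alpha=\infty$, the system noise is a Brownian motion and has no derivative tracking.

The parameter is $\theta=(\psi,h)\in\Theta=\Psi\times[0,\bar h]$. Here $0<\bar h<\infty$, and $\psi=(\beta,G,\omega,\sigma^2)$ ranges over a compact subset $\Psi$ of $\mathbb R^{p_\beta}\times\{G\succeq0\}\times(0,\infty)^2$. We also fix a compact $\Psi_0\subset\operatorname{int}\Psi$ with non-empty interior and put $\Theta_0=\Psi_0\times[0,\bar h]$.

**Assumption A.** For some $\delta>0$ and all large $N$, we have $1\le n_i\le1/\delta$, $|X_{ij}|\le1/\delta$ and $\sum_{i,j}X_{ij}X_{ij}^\top\succeq\delta NI$. At least $\delta N$ individuals have six visits at mutual distances at least $\delta$.

The objective is to determine when derivative tracking can be detected, how accurately it can be estimated, and how to draw inference that stays valid however weak it is. Section 2 answers these questions for every design satisfying Assumption A. Section 3 identifies the limit theory at $h=0$ for random visit times. Section 4 revisits a published simulation.

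### 1.2. A brief review of the literature

Taylor, Cumberland and Sy [17] introduced the model to look for derivative tracking in CD4 counts, and found that its Brownian limit fitted well. Hughes et al. [8] examined its estimation by simulation. Imamura, Masuda and Tajima [11] proved local asymptotic normality (LAN) at a fixed finite $\alpha$, and reported a very flat likelihood in $(\alpha,\tau)$. Imamura and Masuda [10] treated the global quasi-likelihood estimator for non-Gaussian noise on a bounded parameter domain. Both papers assume a non-degenerate information matrix, and neither allows $\alpha\to\infty$.

General results on boundary points and singular information, such as [16, 14, 1, 5], rest on an expansion of the log-likelihood to finite order. They do not cover the parameter $h$ here. If all gaps between visits are positive, then after a smooth change of the nuisance parameters every $h$-derivative of the likelihood vanishes at $h=0$.

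Several of our tools are borrowed. Localization by chaining is standard [9, 18], and the confidence set is a grid bootstrap in the sense of Hansen [7]. The exponent $1/8$ comes from the theory of random polynomials without real zeros. We adapt the strong-approximation method of Dembo, Poonen, Shao and Zeitouni [4], and use the persistence exponent obtained by Poplavskyi and Schehr [13] and by FitzGerald, Tribe and Zaboronski [6].

## 2. Uniform asymptotics

Throughout, $N$ is large and $|\cdot|$ is the Euclidean or Frobenius norm. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$ or $i$. In this section they are also uniform over $\Theta$.

Let $X_i$ and $Z_i$ have rows $X_{ij}^\top$ and $(1,t_{ij})$, and let $Q_i(\theta)$ be the covariance matrix of $Y_i=(Y_{ij})_j$. Its eigenvalues lie in $[c,C]$. Let $\ell_N$ be the log-likelihood, $\hat\theta_N$ any maximizer over $\Theta$, and $\hat\theta_N(h)$ any maximizer for given $h$. Put
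$$
\bar\ell_N(h)=\ell_N(\hat\theta_N(h)),\qquad \Lambda_N(h)=2\{\ell_N(\hat\theta_N)-\bar\ell_N(h)\},\qquad J_N(\theta)=\sum_iX_i^\top Q_i(\theta)^{-1}X_i .
$$
The design enters through the shortest gap of each individual:
$$
d_i=\min_{1\le j\le n_i}(t_{ij}-t_{i,j-1}),\qquad \rho_N(h,h')^2=\sum_{i=1}^N\{f_{d_i}(h)-f_{d_i}(h')\}^2 .
$$
Define $r_N$ by $\rho_N(r_N,0)=1$. Since $0\le d_i\le T$, we have $N^{-1/2}\le r_N\lesssim1/\log N$.

**Theorem 2.1.** *Under Assumption A the following statements hold.*

1. *(Estimation.) For every fixed $l\ge1$,*
$$
\sup_{\theta\in\Theta}E_\theta|\hat h_N-h|^l\ \asymp\ \inf_{h^*}\sup_{\theta\in\Theta_0}E_\theta|h^*-h|^l\ \asymp\ r_N^l ,
$$
*where the infimum is over all estimators. The same holds with $\sigma^2$ or $G_{11}$ in place of $h$. For $\beta,\omega,G_{12},G_{22}$, the maximal risk of $\hat\theta_N$ is $O(N^{-l/2})$.*

2. *(Detection.) Let $h_N\in(0,\bar h]$. There are tests of $h=0$ against $h\ge h_N$ whose two error probabilities tend to zero uniformly over $\Theta$ if and only if $\rho_N(h_N,0)\to\infty$. In that case one may reject when $\Lambda_N(0)>\rho_N(h_N,0)$.*

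3. *(Inference.) Uniformly over $\Theta_0$, $J_N(\hat\theta_N)^{1/2}(\hat\beta_N-\beta)\xrightarrow{\mathcal L}N(0,I)$. Fix $\gamma\in(0,1/2)$, let $q_N(\psi,h)$ be the $(1-\gamma)$-quantile of $\Lambda_N(h)$ under $P_{(\psi,h)}$, and put*
$$
\mathcal C_N=\{h'\in[0,\bar h]:\Lambda_N(h')\le q_N(\hat\theta_N(h'))\}.
$$
*Uniformly over $\Theta_0$, $P_\theta(h\in\mathcal C_N)\to1-\gamma$ and $\sup_{h'\in\mathcal C_N}\rho_N(h,h')=O_p(1)$.*

Three remarks precede the proof.

**Remark 2.2 (Effect of the design).** Suppose that the visits lie in $\{\Delta,2\Delta,\dots\}$ without ties, and that $d_i=\Delta$ for a positive fraction of the individuals. Then $\rho_N(h,0)^2\asymp Nh^2e^{-2\Delta/h}$ and $r_N\sim2\Delta/\log N$. A value $\alpha_N$ can be told from $\infty$ exactly when
$$
\log N-2\log\log N-2\Delta\alpha_N\to\infty .
$$
If instead $k_N$ individuals have a duplicate measurement or a visit at time $0$, then $r_N\le k_N^{-1/2}$. So duplicates on only $k_N\gg\log^2N$ individuals give a better minimax rate than the whole scheduled cohort.

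**Remark 2.3 (Other parameters).** Unless $r_N\asymp N^{-1/2}$, no estimator of the measurement-error variance or the intercept variance is uniformly $\sqrt N$-consistent. Inference on $\beta$ is unaffected: $\hat\beta_N$ is asymptotically equivalent to generalized least squares with known covariances.

**Remark 2.4 (Finite $\alpha$).** Near a fixed $h>0$ we have $\rho_N(h,h')\asymp\sqrt N|h-h'|$, so $\mathcal C_N$ has diameter $O_p(N^{-1/2})$. Lemma 2.6 below, with $b=b'/(h'-h)$ and $h'\to h$, also proves for model (1.1) the non-degeneracy of the information that [10, 11] assume.

### Proof of Theorem 2.1

**Step 1: the geometry of the model.** Put $\tilde G=G-\operatorname{diag}(\omega h/2,0)$ and $\tilde\sigma^2=\sigma^2-\omega h/2$. Let $\eta=(\tilde G,\omega,\tilde\sigma^2)\in\mathbb R^5$ and $\nu=(\beta,\eta)$. We use $(\nu,h)$ as coordinates for $\theta$. By (1.2),
$$
Q_i(\theta)=L_i(\eta)+\omega R_i(h),\qquad L_i(\eta)=Z_i\tilde GZ_i^\top+\omega(t_{ij}\wedge t_{ik})_{j,k}+\tilde\sigma^2I,
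$$
where $L_i$ is linear and
$$
R_i(h)_{jk}=\tfrac12\big\{f_{t_{ij}}(h)+f_{t_{ik}}(h)-1_{\{j\ne k\}}f_{|t_{ij}-t_{ik}|}(h)\big\}.
$$
For $a=(a_{11},a_{12},a_{22},a_\omega,a_\sigma)$ put $L_i^h(a)=L_i(a)+a_\omega R_i(h)$. Then
$$
Q_i(\theta')-Q_i(\theta)=L_i^h(\eta'-\eta)+\omega'\{R_i(h')-R_i(h)\}. \tag{2.1}
$$

The derivative $\partial_hf_x(h)=(1+x/h)e^{-x/h}$ lies in $(0,1]$. It is non-increasing in $x$ and non-decreasing in $h$. Hence $|f_x(h')-f_x(h)|$ is non-increasing in $x$, and $f_x$ is convex. Convexity and $f_x(0)=0$ give $|f_x(h')-f_x(h)|\ge f_x(|h'-h|)$ and $f_x(sr_N)\ge sf_x(r_N)$ for $s\ge1$. Therefore
$$
|h'-h|\le r_N\max\{1,\rho_N(h,h')\}. \tag{2.2}
$$

**Lemma 2.5.** *Let $x_1<\dots<x_5$ be $\delta$-separated points of $[0,T]$. Let $p$ be a polynomial of degree at most two, with coefficient norm $|p|$. Let $g$ be any linear combination of $e^{-sx}$ and $e^{-s'x}$, where $s'>s\ge1/\bar h$. Then $|p|\le C\max_k|p(x_k)+g(x_k)|$, with $C$ depending only on $\delta,T,\bar h$.*

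*Proof.* Otherwise there is a sequence of such data with $|p|=1$ along which the maximum tends to zero. Write $y=x-x_1$, $y_k=x_k-x_1$ and
$$
g=Ae^{-sy}+Bv(y),\qquad v(y)=\frac{e^{-sy}-e^{-s'y}}{e^{-sy_2}-e^{-s'y_2}}=\frac{\int_s^{s'}ye^{-zy}dz}{\int_s^{s'}y_2e^{-zy_2}dz}.
$$
The values at $x_1$ and $x_2$ show that $A$ and $B$ are bounded. Pass to a subsequence along which $A,B,p$ and the points converge, and $s,s'$ converge in $[1/\bar h,\infty]$.

If $s\to\infty$, then $0\le v(y_k)\le(T/\delta)e^{-s\delta}\to0$ for $k\ge3$. The limiting $p$ then has three zeros, a contradiction.

If $s$ stays bounded and $s'\to\infty$, the limit gives a function $p+A'e^{-sy}$ vanishing at $x_2,\dots,x_5$. By Rolle's theorem its third derivative has a zero. So $A'=0$, and then $p=0$.

If $s'$ stays bounded, the limit has five zeros. It has the form $p+A'e^{-sy}+B'e^{-s'y}$ with $s<s'$, or $p+(A'+B'y)e^{-sy}$. Its third derivative has two zeros. This forces $A'=B'=0$, and again $p=0$. ∎

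**Lemma 2.6.** *Uniformly in $a\in\mathbb R^5$, $b\in\mathbb R$ and $h,h'\in[0,\bar h]$,*
$$
\sum_i\big|L_i^h(a)+b\{R_i(h')-R_i(h)\}\big|^2\asymp N|a|^2+b^2\rho_N(h,h')^2 .
$$

*Proof.* Denote the $i$th matrix by $A_i$, and put $g(x)=(a_\omega-b)f_x(h)+bf_x(h')$. For $j\neq k$ and $x=|t_{ij}-t_{ik}|$,
$$
\begin{aligned}
A_{i;jj}&=(a_{11}+a_\sigma)+(2a_{12}+a_\omega)t_{ij}+a_{22}t_{ij}^2+g(t_{ij}),\\
A_{i;jj}+A_{i;kk}-2A_{i;jk}&=2a_\sigma+a_\omega x+a_{22}x^2+g(x).
\end{aligned}
$$
Consider an individual with six separated visits. Apply Lemma 2.5 to the first line at five of these visits, and to the second line at the five lags from the earliest one. The coefficients of the two polynomials determine $a$, so $|a|\lesssim|A_i|$. Summing over such individuals gives $N|a|^2\lesssim\sum_i|A_i|^2$.

Next, $|R_i(h')-R_i(h)|\asymp|f_{d_i}(h')-f_{d_i}(h)|$ for every $i$. The upper bound follows from monotonicity in $x$. The lower bound follows from the two identities with $a=0$ and $b=1$. Since $|L_i^h(a)|\lesssim|a|$, the triangle inequality completes the proof. ∎

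**Step 2: a global bound.** Define the metric
$$
D_N(\theta,\theta')^2=N|\nu-\nu'|^2+\rho_N(h,h')^2 .
$$
Fix the true value $\theta$, and let $\mathcal B_r\subset\Theta$ be the closed $D_N$-ball of radius $r$ about it. Put $u(h')=\operatorname{sgn}(h'-h)\rho_N(h,h')^2$. Since every $f_{d_i}$ is increasing,
$$
\rho_N(h',h'')^2\le2|u(h')-u(h'')|. \tag{2.3}
$$
Indeed, for points on the same side of $h$ use $(x-y)^2\le x^2-y^2$ with $x\ge y\ge0$, and otherwise use $(x+y)^2\le2(x^2+y^2)$. So for $\varepsilon\le1$, the ball $\mathcal B_r$ is covered by $(C/\varepsilon)^{p_\beta+7}$ sets of diameter $\varepsilon r$, whatever the design.

Call a centred polynomial of degree at most two in the observations a *chaos*. Every chaos satisfies $P(|\chi|>x\|\chi\|_2)\le2e^{-cx}$, by hypercontractivity [3]. Let $M$ be a continuous chaos-valued process with $M(\theta)=0$ and $\|M(\theta')-M(\theta'')\|_2\le C_1D_N(\theta',\theta'')$ on $\mathcal B_r$. Chaining in the exponential Orlicz norm [18, Corollary 2.2.5] gives
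$$
P_\theta\Big(\sup_{\mathcal B_r}|M|>xC_1r\Big)\le2e^{-cx}. \tag{2.4}
$$

Write $y_i=Y_i-X_i\beta$, $\mu_i=X_i(\beta'-\beta)$, $Q_i=Q_i(\theta)$ and $Q_i'=Q_i(\theta')$. Then $\ell_N(\theta')-\ell_N(\theta)=M(\theta')-\mathcal K(\theta')$, where
$$
M(\theta')=\sum_i\Big\{\mu_i^\top Q_i'^{-1}y_i+\tfrac12\operatorname{tr}\big[(Q_i^{-1}-Q_i'^{-1})(y_iy_i^\top-Q_i)\big]\Big\}
$$
and $\mathcal K$ is the Kullback–Leibler divergence. The eigenvalue bounds, (2.1) and Lemma 2.6 yield
$$
\mathcal K(\theta')\asymp\sum_i(|\mu_i|^2+|Q_i'-Q_i|^2)\asymp D_N(\theta,\theta')^2 . \tag{2.5}
$$
They also show that $M$ satisfies the increment condition with a constant $C_1$. Apply (2.4) to the shells $2^kr\le D_N\le2^{k+1}r$, with $x$ a small multiple of $2^kr$, and sum over $k\geq0$. For $r\ge1$ we obtain
$$
\sup_{\theta\in\Theta}P_\theta\Big(\sup_{D_N(\theta,\theta')\ge r}\{\ell_N(\theta')-\ell_N(\theta)\}>-cr^2\Big)\le Ce^{-cr}. \tag{2.6}
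$$
In particular $D_N(\hat\theta_N,\theta)$ has a uniformly exponential tail. Moreover $\Lambda_N(h)\le2M(\hat\theta_N)$ is tight, uniformly over $\Theta$.

**Step 3: parts (1) and (2).** The upper bounds in (1) follow from (2.6), (2.2) and $r_N\ge N^{-1/2}$. The test in (2) has vanishing size by tightness. Under an alternative, every null point is at distance at least $\rho_N(h_N,0)$. So (2.6) gives $\Lambda_N(0)\ge2c\rho_N(h_N,0)^2$ with probability tending to one.

For the converse statements, fix $\psi\in\operatorname{int}\Psi_0$ and let $(\nu,0)$ be the coordinates of $(\psi,0)$. Suppose that $\rho_N(h_N,0)$ is bounded along a subsequence. Along it $h_N\to0$, so $(\nu,h_N)$ eventually lies in $\Theta_0$. By (2.5), the divergence $\mathcal K$ between these two points is bounded. The errors of any test between them sum to at least $\frac12e^{-\mathcal K}$, by the Bretagnolle–Huber inequality. This proves (2).

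Taking $h_N=r_N$ gives the lower bounds in (1), because $h$, $\sigma^2$ and $G_{11}$ each differ by an amount of order $r_N$ between the two points.

**Step 4: the profile likelihood.** For arrays $A=(A_i)$ and $B=(B_i)$ of symmetric matrices, put
$$
\langle A,B\rangle=\tfrac12\sum_i\operatorname{tr}(Q_i^{-1}A_iQ_i^{-1}B_i),\qquad S(A)=\tfrac12\sum_i\operatorname{tr}\big[Q_i^{-1}A_iQ_i^{-1}(y_iy_i^\top-Q_i)\big].
$$
Then $\operatorname{cov}[S(A),S(B)]=\langle A,B\rangle$ and $\|A\|^2\asymp\sum_i|A_i|^2$. Let $J_N=J_N(\theta)$ and $\Delta_N=\sum_iX_i^\top Q_i^{-1}y_i\sim N(0,J_N)$.

Fix $r$. By (2.2), $\max_i(|\mu_i|+|Q_i'-Q_i|)=O(r_N)$ on $\mathcal B_r$. Linearize the coefficients of $M$ in $(\mu_i,Q_i'-Q_i)$, and replace the factor $\omega'$ in (2.1) by $\omega$. The error is a chaos-valued process that vanishes at $\theta$ and has increment constant $C_1=O(r_N)$. By (2.4) it is uniformly $o_p(1)$. The corresponding quadratic approximation of $\mathcal K$ has error $O(r_N)$. Thus, uniformly in $\theta$ and in $\theta'\in\mathcal B_r$,
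$$
\ell_N(\theta')-\ell_N(\theta)=(\beta'-\beta)^\top\Delta_N-\tfrac12|J_N^{1/2}(\beta'-\beta)|^2+S(A)-\tfrac12\|A\|^2+o_p(1), \tag{2.7}
$$
where $A=L^h(\eta'-\eta)+\omega\{R(h')-R(h)\}$.

Now let $\theta\in\Theta_0$ and $\rho_N(h,h')\le r$. Since $(\nu,h')\in\mathcal B_r$, we have $\bar\ell_N(h')\ge\ell_N(\theta)-O_p(1)$, uniformly in $h'$. By (2.6), all these $\hat\theta_N(h')$ lie in a ball of radius $O_p(1)$. By Lemma 2.6 the maximizers in $\nu'$ of the quadratic in (2.7) are also at distance $O_p(1)$, so they belong to $\Theta$ with probability tending to one.

We may therefore maximize both sides of (2.7) over $\nu'$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $L^h(\mathbb R^5)$. Uniformly on $\{\rho_N(h,h')\le r\}$,
$$
\bar\ell_N(h')-\bar\ell_N(h)=S(m(h'))-\tfrac12\|m(h')\|^2+o_p(1),\qquad m(h')=\omega\Pi\{R(h')-R(h)\}. \tag{2.8}
$$
Lemma 2.6 gives $\|m(h')\|\asymp\rho_N(h,h')$ and $\|m(h')-m(h'')\|\lesssim\rho_N(h',h'')$.

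The terms in $\beta'$ separate in (2.7), so $\hat\beta_N-\beta=J_N^{-1}\Delta_N+o_p(N^{-1/2})$. Together with consistency, this proves the first claim in (3).

**Step 5: coverage.** It suffices to show that every sequence $\theta_N\in\Theta_0$, indexed by any infinite set of sample sizes, has a subsequence along which the coverage tends to $1-\gamma$.

Index $m$ by $u=u(h')$, which ranges over an interval $I_N\ni0$, and extend it by constants outside $I_N$. By (2.3), $\|m(u)-m(v)\|^2\lesssim|u-v|$. By the Arzelà–Ascoli theorem we may assume that $\langle m(u),m(v)\rangle\to K(u,v)$ locally uniformly, and that $I_N$ converges to a closed interval $I$. This interval is unbounded because $\rho_N(0,\bar h)\to\infty$, and $K(u,u)\asymp|u|$ on it.

Each block of $m(u)$ is $O(r_N)$, by (2.2) and because $\Pi$ subtracts some $L^h(a)$ with $|a|=O(N^{-1/2})$. So Lyapunov's theorem applies to $S(m(u))$. Fourth moments of increments are $O(|u-v|^2)$, which gives tightness. Hence $S(m(\cdot))$ converges in law, locally uniformly, to a centred continuous Gaussian process $\xi$ with covariance $K$. By (2.6) and (2.8),
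$$
\Lambda_N(h)\xrightarrow{\mathcal L}\Lambda=\sup_{u\in I}\{2\xi(u)-K(u,u)\}.
$$
The bound (2.4) passes to $\xi$. It shows that $\xi(u)=o(|u|)$ almost surely as $|u|\to\infty$, so $\Lambda<\infty$.

The distribution function $F$ of $\Lambda$ has three properties.

- It is log-concave, since $\Lambda$ is a convex function of $\xi$ and Gaussian measures are log-concave [3].
- It is positive for $x>0$. Indeed $\xi(u)/\{x+K(u,u)\}$ is a centred Gaussian element of the separable space $C_0(I)$, so its norm is below $1/2$ with positive probability.
- It satisfies $F(x)\le\Phi(\sqrt x)$, with $\Phi$ the standard normal distribution function. To see this, choose $u$ with $K(u,u)=x$.

Consequently $F$ is continuous and strictly increasing on $(0,\infty)$, and $F(0)\le1/2$. There is a unique $q>0$ with $F(q)=1-\gamma$, and $q_N(\theta_N)\to q$.

Suppose that $\theta_N'$ has the same $h$ as $\theta_N$ and that $|\theta_N'-\theta_N|\to0$. The subspace $L^h(\mathbb R^5)$ is unchanged, while $\omega$ and the norm change by a factor $1+o(1)$. By polarization the limit $K$ is the same, so $q_N(\theta'_N)\to q$. Since $\hat\theta_N(h)$ is consistent, $q_N(\hat\theta_N(h))\to q$ in probability. The coverage therefore tends to $F(q)=1-\gamma$.

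Finally, $q_N$ is bounded on $\Theta$ by Step 2. So every $h'\in\mathcal C_N$ has $\bar\ell_N(h')\ge\ell_N(\theta)-C$, and (2.6) gives the last claim. ∎

## 3. Local asymptotics at the Brownian model

We now turn to irregular visits, as in observational cohorts.

**Assumption B.** The schedules $(n_i;t_{i1},\dots,t_{in_i})$ are i.i.d., $n_1\geq1$ is bounded, and $P(n_1\ge6)>0$. Given $n_1=n$, the times have a positive Lipschitz density on $\{0\le t_1\le\dots\le t_n\le T\}$. The covariates satisfy the conditions of Assumption A.

Inference is conditional on the schedules, which satisfy Assumption A almost surely. Fix a true value $\theta_0=(\psi_0,0)$ with $\psi_0\in\operatorname{int}\Psi$.

Let $e_j$ be the coordinate vectors and $\mathbf 1$ the vector of ones. If the shortest gap of individual $i$ is its $j$th, put
$$
\Gamma_i=\begin{cases}\frac12(e_1\mathbf 1^\top+\mathbf 1e_1^\top),&j=1,\\ -\frac12(e_{j-1}e_j^\top+e_je_{j-1}^\top),&j\ge2,\end{cases}\qquad v_i=\tfrac12\operatorname{tr}\big[(Q_i(\theta_0)^{-1}\Gamma_i)^2\big]\in[c,C].
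$$
We show below that $\kappa=\lim_{x\downarrow0}x^{-1}E[v_1;\,d_1\le x]$ exists in $(0,\infty)$. For a standard Brownian motion $B$, define
$$
\bar r_N=\Big(\frac{2}{\omega_0^2\kappa N}\Big)^{1/3},\qquad \xi(u)=\sqrt2\,u\int_0^\infty e^{-x/u}dB(x),\qquad \xi(0)=0.
$$

**Theorem 3.1.** *Under Assumption B, for almost every sequence of schedules, the following statements hold under $P_{\theta_0}$.*

1. *The process $u\mapsto\bar\ell_N(u\bar r_N)-\bar\ell_N(0)$ converges in law, locally uniformly on $[0,\infty)$, to $\xi(u)-u^3/2$. Almost surely this limit has a unique maximizer $U>0$, and $\Lambda_*=2\xi(U)-U^3>0$. Moreover*
$$
\Big(\frac{\hat h_N}{\bar r_N},\ \frac{\hat\sigma_N^2-\sigma_0^2}{\bar r_N},\ \Lambda_N(0)\Big)\xrightarrow{\mathcal L}\Big(U,\ \frac{\omega_0U}2,\ \Lambda_*\Big).
$$

2. *For $z>0$, with $\phi=\Phi'$,*
$$
1-\Phi(z)<P(\Lambda_*>z^2)\le1-\Phi(z)+\frac{\phi(z)}{18z}.
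$$

3. *$P_{\theta_0}(\hat h_N=0)=N^{-1/8+o(1)}$.*

**Remark 3.2 (Failure of LAN).** The limit in (1) is the log-likelihood ratio for observing $\sqrt2\,ue^{-x/u}dx+dB(x)$ on $x\geq0$. The proof gives the same limit with $\nu$ held at its true value. The signals for different $u>0$ are linearly independent, so no reparametrization turns this experiment into a finite-dimensional Gaussian shift.

**Remark 3.3 (The usual boundary law).** Standard theory [16] would predict the limit $\frac12\chi_0^2+\frac12\chi_1^2$, and the estimate $\hat\alpha_N=\infty$ half of the time. In fact a finite $\alpha$ is fitted to Brownian data, and $\sigma^2$ is overestimated, with probability tending to one. The usual critical values are nevertheless nearly right: by (2), the nominal 5% test has asymptotic size in $(0.05,\,0.0535)$.

### Proof of Theorem 3.1

**Step 1: the design.** Let $d_i'$ be the second shortest gap of individual $i$, with $d_i'=\infty$ if $n_i=1$. Apart from the shortest gap, every difference $t_{ik}-t_{ij}$ with $0\le j<k$ is at least $d_i'$. Hence
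$$
R_i(h)=f_{d_i}(h)\Gamma_i+R_i^\circ(h). \tag{3.1}
$$
Here $R_i^\circ(h)$ is a sum of boundedly many terms $f_x(h)\Gamma$, with $x\ge d_i'$ and with $\Gamma$ bounded and free of $h$.

The densities are bounded, so $P(d_1'\le x)\lesssim x^2$. Up to this error, $E[v_1;d_1\le x]$ is a sum of integrals of positive Lipschitz functions over the slabs $\{t_j-t_{j-1}\le x\}$. It therefore equals $\kappa x+O(x^2)$ with $\kappa>0$.

Put $F_N(x)=\sum_{i\le N}v_i1\{d_i\le x\}$. Apply Bernstein's inequality on a grid of mesh $1/N$, then monotonicity and the Borel–Cantelli lemma. Almost surely, for large $N$ and all $x\ge0$,
$$
|F_N(x)-\kappa Nx|\lesssim Nx^2+(1+\sqrt{Nx})\log N,\qquad \#\{i:d_i'\le x\}\lesssim Nx^2+\log N. \tag{3.2}
$$
Since $\sum_iP(d_i'\le i^{-3/5})<\infty$, we also have $\min_{i\le N}d_i'\ge N^{-3/5}$ eventually. Fix such a sequence of schedules.

Write $\varrho(h)=\rho_N(h,0)$, $d_*=\min_{i\le N}d_i$, $\lambda=\log^2N$ and $h_+=\lambda r_N$. Fix $\varepsilon\in(0,1/10)$. Integration by parts in (3.2) gives
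$$
\#\{i:d_i\le x\}\asymp Nx,\qquad \varrho(x)^2\asymp Nx^3\qquad (N^{-1+\varepsilon}\le x\le N^{-1/4}). \tag{3.3}
$$
In particular $r_N\asymp N^{-1/3}$ and $d_*\le N^{-1+\varepsilon}$. Also
$$
\sum_if_{d_i}(h)\lesssim N^{3/8}\varrho(h)\qquad(0<h\le h_+). \tag{3.4}
$$
To see this, apply the Cauchy–Schwarz inequality to the $O(N^{3/4})$ terms with $d_i\le N^{-1/4}$. Each remaining term is at most $N^{-1}f_{d_*}(h)$.

**Step 2: part (1).** Take $h=u\bar r_N$ and $h'=v\bar r_N$ with $u,v>0$ fixed. By (3.2),
$$
\|R^\circ(h)\|^2\lesssim h^2(Nh^2+\log N)\to0,\qquad \omega_0^2\sum_iv_if_{d_i}(h)f_{d_i}(h')\sim\frac{\omega_0^2\kappa N(hh')^2}{h+h'}=\frac{2u^2v^2}{u+v}.
$$
By Lemma 2.6 and (3.4), the projection of $R(h)$ onto $L(\mathbb R^5)$ has norm $\lesssim N^{-1/2}\sum_if_{d_i}(h)\to0$. Thus $\langle m(h),m(h')\rangle\to2u^2v^2/(u+v)$, which is the covariance of $\xi$.

Convexity of $f_x$ gives $\rho_N(h,h')\le|u-v|\,\varrho((k+1)\bar r_N)\lesssim|u-v|$ for $u,v\le k$, and tightness follows. Lyapunov's theorem and (2.8) now give the convergence of the process.

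The process $V(t)=e^{-3t/2}\xi(e^t)$ is stationary Gaussian with covariance $\operatorname{sech}(t/2)$. It is smooth and ergodic, and $V(t)=o(|t|)$ almost surely as $|t|\to\infty$. So $\xi(u)-u^3/2$ attains its maximum. The maximum is positive because $V(t)>1$ for arbitrarily negative $t$. The maximizer is unique because the process is continuous and Gaussian with non-degenerate increments [12, Lemma 2.6].

By Theorem 2.1, $\hat h_N/\bar r_N$ is tight, so the argmax theorem applies. Finally, (2.6) gives $\hat\sigma_N^2-\sigma_0^2=\omega_0\hat h_N/2+O_p(N^{-1/2})$.

**Step 3: part (2).** We have $2\xi(u)-u^3>z^2$ exactly when $V(\log u)>z\cosh(\frac32\log u-\log z)$. By stationarity, with $g(t)=z\cosh(3t/2)$,
$$
P(\Lambda_*>z^2)=P\big(V(t)>g(t)\text{ for some }t\big).
$$
Considering $t=0$ and $t=1$ gives the strict lower bound.

For the upper bound we count upcrossings of $g$. The derivative $V'(t)\sim N(0,1/4)$ is independent of $V(t)$, and $E(V'-y)^+=(-y)^++E(V'-|y|)^+$. Also $g\ge z$ and $|g'(t)|\ge9z|t|/4$. Rice's formula [2] bounds the probability by
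$$
\int\phi(g)\,E(V'-g')^+dt\le1-\Phi(z)+\phi(z)\int E\big(V'-\tfrac94z|t|\big)^+dt=1-\Phi(z)+\frac{\phi(z)}{18z}.
$$

**Step 4: an expansion with small relative error.** Part (3) depends on the sign of the log-likelihood ratio at all small $h$, so (2.8) is not accurate enough. Call an event *overwhelming* if its complement has probability $O(N^{-k})$ for every $k$. By (2.6) and (2.2), overwhelmingly
$$
\hat\theta_N\in\mathcal U=\{(\nu,h):|\nu-\nu_0|\le\lambda N^{-1/2},\ 0\le h\le h_+\}\subset\Theta .
$$
The variables $\chi_i=\frac12\operatorname{tr}[Q_i^{-1}\Gamma_iQ_i^{-1}(y_iy_i^\top-Q_i)]$ are independent chaoses with variances $v_i$. Put
$$
S_N(x)=\sum_{i:\,d_i\le x}\chi_i,\qquad \Xi_N(h)=\sum_if_{d_i}(h)\chi_i=\int_0^\infty e^{-x/h}S_N(x)\,dx .
$$
We claim that overwhelmingly, for all $(\nu,h)\in\mathcal U$,
$$
\Big|\ell_N(\nu,h)-\ell_N(\nu,0)-\omega_0\Xi_N(h)+\tfrac12\omega_0^2\|R(h)\|^2\Big|\le N^{-1/9}\varrho(h). \tag{3.5}
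$$

Let $g_i(\nu,A)$ be the log-density of $N(X_i\beta,L_i(\eta)+\omega A)$ at $Y_i$. Overwhelmingly $\max_i|y_i|\le\log N$. On this event the derivatives of all $g_i$ up to order three are $O(\lambda)$ in a fixed neighbourhood of $(\nu_0,0)$. Taylor's formula gives
$$
\ell_N(\nu,h)-\ell_N(\nu,0)=\omega_0S(R(h))+T_N(h)+O\Big(\lambda^2N^{-1/2}\sum_if_{d_i}(h)+\lambda h\varrho(h)^2\Big).
$$
Here $T_N(h)=\frac12\sum_i\partial_A^2g_i(\nu_0,0)[R_i(h),R_i(h)]$, whose mean is $-\frac12\omega_0^2\|R(h)\|^2$. By (3.3) and (3.4), the remainder is $O(\lambda^2N^{-1/8})\varrho(h)$. In view of (3.1), it remains to bound $S(R^\circ(h))$ and $T_N(h)-ET_N(h)$.

If $h\le N^{-2/3}$, crude bounds suffice:
$$
|S(R^\circ(h))|\lesssim\lambda Nf_{N^{-3/5}}(h)\le N^{-1}f_{d_*}(h),\qquad |T_N-ET_N|\lesssim\lambda\varrho(h)^2\lesssim\lambda N^{-1/2}\varrho(h).
$$
If $N^{-2/3}\le h\le h_+$, use $f_d(h)=\int_d^\infty e^{-x/h}dx$ and $f_d(h)f_{d'}(h)=hf_{d+d'}(h)$ to write
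$$
S(R^\circ(h))=\int_0^\infty e^{-x/h}S^{(1)}(x)\,dx,\qquad T_N-ET_N=h\int_0^\infty e^{-x/h}S^{(2)}(x)\,dx .
$$
The step functions $S^{(1)},S^{(2)}$ do not depend on $h$ and take $O(N)$ values. These values are chaoses, with variances $\lesssim\#\{i:d_i'\le x\}$ and $\lesssim N$ respectively. Overwhelmingly, each is at most $\lambda$ standard deviations in size. By (3.2) and (3.3), both expressions are then
$$
\lesssim\lambda\big(\sqrt Nh^2+h\sqrt{\log N}\big)\lesssim\lambda^2N^{-1/6}\varrho(h).
$$
This proves (3.5).

**Step 5: persistence at intermediate scales.** We use two published results. The first is that, whenever $x_L\to0$ as $L\to\infty$,
$$
\frac1L\log P\Big(\sup_{[0,L]}V\le x_L\Big)\to-\frac3{16}. \tag{3.6}
$$
The limit exists and does not depend on $(x_L)$ by [4, Lemma 2.3]. Its value is established in [6, Section 3.1]; see also [13].

The second is Sakhanenko's inequality [15]. Suppose that independent centred variables satisfy $\mu E[|\chi_i|^3e^{\mu|\chi_i|}]\le E\chi_i^2$ for some $\mu>0$. Then they can be coupled with independent centred Gaussian variables of the same variances so that the largest difference $\mathcal D$ between partial sums satisfies
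$$
Ee^{c\mu\mathcal D}\le1+\mu\Big(\sum_iE\chi_i^2\Big)^{1/2},
$$
where $c$ is an absolute constant.

Our $\chi_i$ satisfy the hypothesis with a fixed $\mu$. Ordering them by $d_i$, we obtain a Brownian motion $B$ such that, for each fixed $p\geq1$ and all $x$,
$$
\|S_N(x)-B(\kappa Nx)\|_p\lesssim\log N+|F_N(x)-\kappa Nx|^{1/2}.
$$
Put $V_N(h)=(\kappa Nh^3/2)^{-1/2}\Xi_N(h)$. Replacing $S_N(x)$ by $B(\kappa Nx)$ in $\Xi_N$ turns $V_N(h)$ into a copy of $V(\log h)$. For $N^{-1+\varepsilon}\le s\le h_+$, Minkowski's inequality and (3.2) give
$$
\Big\|\sup_{s\le h\le2s}|V_N(h)-V(\log h)|\Big\|_p\lesssim\frac{\log N+\sqrt Ns+(Ns)^{1/4}\sqrt{\log N}}{\sqrt{Ns}}\lesssim N^{-\varepsilon/5}.
$$
Take $p=20/\varepsilon$, apply Markov's inequality, and sum over $O(\log N)$ dyadic blocks. The difference is then at most $N^{-\varepsilon/10}$ on $[N^{-1+\varepsilon},h_+]$, except with probability $O(N^{-1})$.

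Now let $x_N\to0$ and $s_N=N^{-a+o(1)}\le h_+$, with $a<1-\varepsilon$. By (3.6),
$$
P\big(V_N\le x_N\text{ on }[N^{-1+\varepsilon},s_N]\big)=N^{-\frac3{16}(1-\varepsilon-a)+o(1)}. \tag{3.7}
$$

**Step 6: part (3).** Suppose that $\hat h_N=0$ and that the overwhelming events of Step 4 occur. Then $\ell_N(\hat\nu_N,h)\le\ell_N(\hat\nu_N,0)$ for $h\le h_+$. By (3.5) and (3.3), $V_N\le C(N^{-3\varepsilon/2}+N^{-1/9})$ on $[N^{-1+\varepsilon},N^{-1/3-\varepsilon}]$. Hence (3.7) gives
$$
P(\hat h_N=0)\le N^{-\frac3{16}(\frac23-2\varepsilon)+o(1)}. \tag{3.8}
$$

For the lower bound, put $x_0=N^{-1+2\varepsilon}$ and $k=\#\{i:d_i\le x_0\}\asymp N^{2\varepsilon}$. For a small constant $c_0>0$, consider the events
$$
\mathcal A_1=\{S_N\le-c_0\text{ on }[d_*,x_0]\},\qquad \mathcal A_2=\{V_N\le-N^{-\varepsilon}\text{ on }[N^{-1+\varepsilon},h_+]\}.
$$
By (3.7), $P(\mathcal A_2)\ge N^{-1/8+o(1)}$.

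To bound $P(\mathcal A_1)$, label the individuals by increasing $d_i$ and put $M_j=-c_0-\sum_{i\le j}\chi_i$ for $1\le j\le k$. The $\chi_i$ are centred, with variances bounded below and fourth moments bounded above. So $EM_1^+\ge c$ if $c_0$ is small. Stop this martingale when it first becomes negative. Optional stopping on $\{M_1\ge0\}$ gives
$$
c\le EM_1^+\le E[M_k;\mathcal A_1]\lesssim\{kP(\mathcal A_1)\}^{1/2},
$$
so $P(\mathcal A_1)\gtrsim N^{-2\varepsilon}$. Both events are decreasing in the independent variables $\chi_i$. Harris's inequality therefore yields
$$
P(\mathcal A_1\cap\mathcal A_2)\ge P(\mathcal A_1)P(\mathcal A_2)\ge N^{-1/8-2\varepsilon+o(1)}. \tag{3.9}
$$

Suppose that $\mathcal A_1$, $\mathcal A_2$ and the overwhelming events of Step 4 all occur. For $0<h\le N^{-1+\varepsilon}$ we have $f_{x_0}(h)\le e^{1-N^\varepsilon}f_{d_*}(h)$, and hence $\varrho(h)^2\le(k+1)f_{d_*}(h)^2$. It follows that
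$$
\Xi_N(h)\le-c_0f_{d_*}(h)+C\lambda Nf_{x_0}(h)\le-cN^{-\varepsilon}\varrho(h).
$$
On $[N^{-1+\varepsilon},h_+]$, the same final bound follows from $\mathcal A_2$ and (3.3). Since $\varepsilon<1/9$, (3.5) gives $\ell_N(\nu,h)<\ell_N(\nu,0)$ for all $(\nu,h)\in\mathcal U$ with $h>0$. Thus $\hat h_N=0$.

Letting $\varepsilon\downarrow0$ in (3.8) and (3.9) completes the proof. ∎

## 4. A numerical illustration

The larger balanced simulation in [11] has $N=500$, $t_{ij}=j\le20$, $\alpha=1.3$, $\tau=0.4$, $\sigma^2=G_{11}=1.5625$, $G_{12}=1$ and $G_{22}=2.25$. Here $\omega h/2\approx0.0364$. Compare this model with the Brownian model having the same $\nu$, for which $\tilde G$ is still positive definite.

With $z=e^{-1.3}$,
$$
|2R_i(h)/h|^2\le\frac{80z^2}{1-z^2}+\frac{2z^2}{(1-z)^2}<6.7 .
$$
The two Kullback–Leibler divergences between the models sum to
$$
\frac{\omega^2}2\sum_i\operatorname{tr}\big(Q_i^{-1}R_iL_i^{-1}R_i\big)\le\frac{N\omega^2|R_1(h)|^2}{2\sigma^2\tilde\sigma^2}<0.94 .
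$$
By Pinsker's inequality, their total variation distance is below $0.49$. So in that experiment no 5% test of $\alpha=\infty$ has power above $0.54$, despite 10,000 observations. The flat likelihood reported in [11] thus reflects a lack of information in the design, which a better optimizer cannot remove.

## 5. Discussion

The information on weak derivative tracking lies in the shortest gaps between visits, and the distance $\rho_N$ measures it up to constants. Likelihood methods adapt to this distance without tuning. A study that aims to measure derivative tracking, or to separate it from measurement error, should include some closely spaced or duplicate measurements.

The proofs use Gaussianity, a bounded number of visits per individual, and a compact parameter set excluding $\omega=0$ and $\alpha=0$. They do not cover growing numbers of visits or the non-Gaussian quasi-likelihood of [10]. Theorem 3.1(3) determines the exponent of the boundary probability, but not its exact order.

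## References

1. D. W. K. Andrews. Testing when a parameter is on the boundary of the maintained hypothesis. *Econometrica*, 69:683–734, 2001.
2. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
3. V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.
4. A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15:857–892, 2002. Numbering as in arXiv:math/0006113.
5. K. O. Ekvall, O. Hössjer, M. Bottai, and J. M. P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.
6. W. FitzGerald, R. Tribe, and O. Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.*, 50:2409–2474, 2022.
7. B. E. Hansen. The grid bootstrap and the autoregressive model. *Rev. Econ. Stat.*, 81:594–607, 1999.
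8. R. A. Hughes, M. G. Kenward, J. A. C. Sterne, and K. Tilling. Estimation of the linear mixed integrated Ornstein–Uhlenbeck model. *J. Stat. Comput. Simul.*, 87:1541–1558, 2017.
9. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
10. T. Imamura and H. Masuda. Gaussian quasi-likelihood analysis for non-Gaussian linear mixed-effects model with system noise. arXiv:2412.00796, 2024.
11. T. Imamura, H. Masuda, and H. Tajima. On local likelihood asymptotics for Gaussian mixed-effects model with system noise. arXiv:2303.16639, 2023.
12. J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.
13. M. Poplavskyi and G. Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.*, 121:150601, 2018.
14. A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli*, 6:243–284, 2000.
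15. A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)*, 3:4–49, 1984.
16. S. G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.*, 82:605–610, 1987.
17. J. M. G. Taylor, W. G. Cumberland, and J. P. Sy. A stochastic model for analysis of longitudinal AIDS data. *J. Amer. Statist. Assoc.*, 89:727–736, 1994.
18. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
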